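\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\inter}{\operatorname{int}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Matrix-free Schr\"odinger bridges with non-equilibrium\\ Ornstein--Uhlenbeck references: the sharp exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridges with the reference $\mathrm dX_t=AX_t\dd t+\mathrm dB_t$, $0\le t\le1$, model non-equilibrium dynamics and admit exact formulae, which cost $O(d^3)$ in dimension $d$. We determine how far matrix-free methods can lower this cost. Suppose that $\|A\|\le L$ and that the numerical range of $A$ lies in a convex set $K$ symmetric about the real axis. Sampling a time marginal of the bridge between two standard Gaussians, to constant accuracy, then takes $\min\{d,e^{\gamma(K)}\}$ products with $A$ and $A^\top$ in the worst case, up to factors polynomial in $L$ and $\log d$. Here $\gamma(K)$ is half the mean distance from the imaginary axis at which planar Brownian motion started at $0$ leaves $K$. The exponent is $0$ for equilibrium references and $L/\pi$ for general ones. It is $4G\omega/\pi^2+O(1)$, with $G$ Catalan's constant, when the antisymmetric part of $A$ has norm at most $\omega\le L^{2/3}$. The lower bound holds for adaptive randomised algorithms, for stable $A$, and for every pair of marginals with second moment matrices at most $I$. It persists if arbitrary matrix functions of $A$ can be applied at unit cost. The cause is that pinned non-equilibrium paths can fluctuate on the scale $e^{\gamma(K)}$, and on no larger scale, up to factors polynomial in $L$.
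\end{abstract}

\section{Introduction}

Two snapshots of a population do not determine how its members moved in between. The Schr\"odinger bridge selects the evolution that has the observed marginals and is closest in relative entropy to a reference process \cite{leonard}. Zhang and Stumpf \cite{ZS} take as reference a multivariate Ornstein--Uhlenbeck (mvOU) process, which we normalise to
\begin{equation}\label{eq:ref}
\mathrm dX_t=AX_t\dd t+\mathrm dB_t,\qquad 0\le t\le1,\quad A\in\R^{d\times d}.
\end{equation}
A symmetric $A$ gives a gradient, or equilibrium, system. An asymmetric $A$ allows the circulation seen in biological data. They give exact formulae for the transport cost, the pinned process and the bridge between Gaussians, and they build a simulation-free training algorithm on these formulae.

Evaluating the formulae takes $O(d^3)$ operations. Zhang and Stumpf name this as a key limitation and suggest that methods developed for Gaussian processes may lift it. A principal method of that kind is to work \emph{matrix-free}, touching the matrix only through products with vectors \cite{gardner}. We ask how much can be gained in this way.

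Two simple estimates point in different directions. The reference \eqref{eq:ref} can be simulated with about $\|A\|$ products, up to logarithms. Its transition covariance, which the formulae invert, can have condition number about $e^{2\|A\|}$ even for symmetric $A$, and the standard bound for conjugate gradients then gives about $e^{\|A\|}$ iterations. We show that the true cost is polynomial in $\|A\|$ at equilibrium. Out of equilibrium it is $e^{\|A\|/\pi}$ in the worst case, up to factors polynomial in $\|A\|$ and $\log d$, until it reaches the cost of reading the whole matrix.

We make two contributions. First, we find how far a pinned mvOU path can stray from its endpoints. If the numerical range of $A$ lies in $K$, the largest possible standard deviation is $e^{\gamma(K)}$ up to polynomial factors in the norm bound, where $\gamma(K)$ is an explicit integral against harmonic measure (Theorem~\ref{thm:fluct}). Second, we show that the same quantity governs the worst-case query complexity of the Schr\"odinger bridge. Theorem~\ref{thm:lower} is a lower bound for the transport cost, the static coupling and the dynamic marginals. Theorem~\ref{thm:upper} gives algorithms with the same exponent for Gaussian and for finitely supported marginals. In particular, drifts of norm $\pi\log d$ already force any matrix-free method to use $d/\mathrm{polylog}(d)$ products.

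\section{Background and related work}

\subsection{Schr\"odinger bridges}

A reference $\mathrm dX_t=A(X_t-m)\dd t+\sigma\dd B_t$ on $[0,T]$ with invertible $\sigma$ reduces to \eqref{eq:ref} by an affine change of space and time. The drift matrix becomes $T\sigma^{-1}A\sigma$. Thus for isotropic noise $\|A\|$ below stands for $T\|A\|$.

We recall the objects used in \cite{ZS}. Set
\begin{equation}\label{eq:cost}
\Phi_t=\int_0^te^{sA}e^{sA^\top}\dd s,\qquad
c_t(a,b)=\tfrac12(b-e^{tA}a)^\top\Phi_t^{-1}(b-e^{tA}a),\qquad c=c_1 .
\end{equation}
For marginals $\rho_0,\rho_1$ with finite second moments, the \emph{static} bridge $\rho_{01}$ is the coupling $\nu$ that minimises
\begin{equation}\label{eq:static}
F(\nu)=\int c\dd\nu+\KL(\nu\,|\,\rho_0\otimes\rho_1).
\end{equation}
The reference pinned at $X_0=a$ and $X_1=b$ has at time $t\in(0,1)$ the law
\begin{equation}\label{eq:pinned}
\Nc\big(\mu_t(a,b),\Omega_t\big)(\mathrm dz)\ \propto\ e^{-c_t(a,z)-c_{1-t}(z,b)}\dd z,\qquad \mu_t(a,b)=P_ta+Q_tb,
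\end{equation}
for matrices $P_t,Q_t,\Omega_t$ that depend only on $A$ and $t$. The marginal $\rho_t$ of the \emph{dynamic} bridge is the mixture of \eqref{eq:pinned} over $(a,b)\sim\rho_{01}$. The training algorithm of \cite{ZS}, which extends \cite{tong}, draws $z$ from \eqref{eq:pinned} and regresses on the conditional score and flow
\begin{equation}\label{eq:targets}
s=-\nabla_z\big[c_t(a,z)+c_{1-t}(z,b)\big],\qquad u=Az-\nabla_zc_{1-t}(z,b)-\tfrac12s .
\end{equation}

\subsection{Matrix-free algorithms and the numerical range}

A \emph{product} returns $Av$ or $A^\top v$ for a chosen $v\in\R^d$. A \emph{matrix function query} returns $h(A)v$ or $h(A)^\top v$, where the algorithm also chooses a function $h$ that is holomorphic near the spectrum and makes $h(A)$ real. Products, exact propagation by $e^{tA}$ and shifted linear solves are all matrix function queries. Algorithms may be adaptive and randomised, use exact arithmetic, and compute freely between queries. We count queries in the worst case. Since $d$ products reveal $A$, no task needs more than $d$.

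The numerical range of $A$ is the convex set $W(A)=\{v^*Av:v\in\C^d,\ |v|=1\}$. Write $\D$ for the closed unit disc. Call $K\subset\C$ \emph{admissible} if it is nonempty, compact, convex and symmetric about the real axis. Throughout, $L\ge2$ and $K\subset L\D$ is admissible. The algorithm knows $d$, $K$, $L$ and the marginals, and is promised that $A$ lies in
\[
\Ac_d(K,L)=\{A\in\R^{d\times d}:\ W(A)\subset K,\ \|A\|\le L\}.
\]
We call $A$ \emph{stable} if its eigenvalues have negative real parts, so that \eqref{eq:ref} has a steady state. Let $Z$ be a planar Brownian motion started at $0$, and let $\tau$ be its exit time from the interior of $K$. The exponent in all our results is
\begin{equation}\label{eq:gamma}
\gamma(K)=\E\,(\re Z_\tau)_+=\tfrac12\,\E\,|\re Z_\tau| .
\end{equation}
It vanishes exactly when $0$ is not an interior point of $K$.

\subsection{Related work}

Bridges of linear systems were studied by Chen and Georgiou \cite{CG}. Closed forms between Gaussians appear in \cite{janati,bunne} and, for general $A$, in \cite{ZS}. The recent unbalanced extension \cite{elysium} still uses $d\times d$ exponentials and inverses. Blanchet, Jin and Liu \cite{BJL} simulate diffusion bridges exactly from coefficient queries, and prove optimality in the number of observation times for a fixed horizon. We know of no earlier lower bound on matrix-free computation of mvOU bridges.

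The closest lower bounds concern a matrix that is itself ill-conditioned. They cover linear systems \cite{BHSW,DEM} and Gaussian sampling from products with the precision matrix \cite{chewi,zhou}. For example, sampling at condition number $\kappa$ needs $\Omega(\min\{\sqrt\kappa,d\})$ products \cite{chewi}. Those problems are solved by a single matrix function query, and the bounds do not say how much ill-conditioning a drift of small norm can create. We use the hidden random matrix method of these papers, in the Haar form of Derezi\'nski, Epperly and Meyer \cite[Theorem~3.1]{DEM}.

Transient growth of $e^{tA}$ for non-normal $A$ is a classical subject \cite{TE}. The use of Laplace transforms and complex analysis to prove convexity inequalities for evolution equations goes back to Agmon and Nirenberg \cite{AN}, and Johnsen \cite{johnsen} characterises log-convex decay. Theorem~\ref{thm:fluct} is a sharp bound of a related kind for paths pinned at both ends. Its extremal matrices are compressions to model spaces \cite{sarason}, which are known to be extremal for the norm of the inverse of a contraction with given spectrum \cite{nikolski}. Our sampler uses the pathwise conditioning rule from the Gaussian process literature \cite{wilson}.

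\section{The cost of Schr\"odinger bridges for non-equilibrium systems}

All proofs are in Appendix~\ref{app}.

\subsection{Fluctuations of Ornstein--Uhlenbeck bridges}

If $A$ is symmetric with eigenvalues $\lambda$, then $\Omega_t^{-1}$ has eigenvalues $\lambda\coth(\lambda t)+\lambda\coth(\lambda(1-t))\ge4$. So a pinned equilibrium path has standard deviation at most $\frac12$ in every direction, whatever the size of $A$. The general case is very different.

\begin{thm}[Largest fluctuations of an mvOU bridge]\label{thm:fluct}
For every $A\in\Ac_d(K,L)$ and $0<t<1$,
\[
\|\Omega_t\|^{1/2}\le14\,L\,e^{\gamma(K)} .
\]
If $\gamma(K)>6+2\log L$ and $d\ge L/\pi$, there are a stable $A\in\Ac_d(K,L)$ and a time $t_*$ with
\[
\|\Omega_{t_*}\|^{1/2}\ge e^{-7}L^{-3}\,e^{\gamma(K)} .
\]
\end{thm}

The upper bound comes from the maximum principle, applied on $K$ to the Laplace transform of a pinned path. The lower bound comes from a periodic system, $e^{A_0}=I$, with an exponentially large inverse. A constant force $f$ drives such a system along a loop that closes exactly at time $1$, and the mean position on the loop is $-A_0^{-1}f$. Pinning the endpoints therefore does nothing to suppress the loop.

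\subsection{The lower bound}

\begin{thm}[Lower bound for matrix-free bridges]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. An algorithm that performs any one of the tasks below for every stable $A\in\Ac_d(K,L)$ needs at least
\[
c_0\,L^{-7}\min\{d,\ e^{\gamma(K)}\}-1
\]
matrix function queries.
\begin{enumerate}
\item[(a)] \emph{Dynamic bridge.} Fix any $\rho_0,\rho_1$ with $\int xx^\top\dd\rho_i\preceq I$. Given $t$, output a point whose law is within total variation $0.4$, or within Wasserstein-2 distance $1$, of $\rho_t$.
\item[(b)] \emph{Transport cost.} Given a unit vector $b$, output $c(0,b)$ within a factor $2$ with probability at least $2/3$.
\item[(c)] \emph{Static bridge.} Given $\rho_0,\rho_1$, each uniform on two points of norm at most $\sqrt d$, output a pair whose law is within total variation $0.2$ of $\rho_{01}$.
\end{enumerate}
\end{thm}

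The hard drift has two layers. The first consists of $m$ copies of the periodic system above. It feeds a second layer of oscillators through the matrix $(I-U)/2$, where $U$ is a random orthogonal matrix. Pinning the oscillators suppresses every large loop that they can sense. When $m$ is even and $\det U=-1$, the matrix $I-U$ is singular and one large loop survives. When $\det U=1$, typically none survives. The bridge thus reveals $\det U$, about which fewer than $m$ products with $U$ carry no information.

\subsection{A matching algorithm}

\begin{thm}[Matrix-free bridges]\label{thm:upper}
Let $0<t<1$ and $0<\varepsilon<\frac12$, and let $V\ge2$ bound the norms of all points, means and atoms in the input. There is an absolute constant $C$ such that, with
\[
q=e^{\gamma(K)}\big(L+\log(dV/\varepsilon)\big)^{C},
\]
the following hold for all $A\in\Ac_d(K,L)$. Sampling errors are in Wasserstein-2 distance.
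\begin{enumerate}
\item[(a)] With $q$ products one can compute $c(a,b)$ and $\mu_t(a,b)$, and sample \eqref{eq:pinned}, to error $\varepsilon$. If $t(1-t)\ge1/V$, one can also compute the targets \eqref{eq:targets} to error $\varepsilon$.
\item[(b)] If $\rho_0,\rho_1$ are Gaussian with covariances $0\prec\Sigma_i\preceq I$, then with $q$ products one can sample $\rho_t$ to error $\varepsilon$.
\item[(c)] If $\rho_0,\rho_1$ have at most $n$ atoms each, then with $nq$ products one can compute $\rho_{01}$ within total variation $\varepsilon$ and sample $\rho_t$ to error $\varepsilon$.
\end{enumerate}
\end{thm}

The algorithm never forms or inverts $\Phi_1$. It minimises $\int_0^1|\dot x-Ax|^2\dd t$ over polynomial paths that already have the right endpoints. The proof of Theorem~\ref{thm:fluct} bounds the condition number of this least squares problem. Combining the two theorems gives the exponent.

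\begin{cor}[Sharp exponent]\label{cor:sharp}
Let $\rho_0=\rho_1=\Nc(0,I)$. Let $q_*$ be the least number of products with which $\rho_t$ can be sampled within Wasserstein-2 distance $1$, for all $t$ and all $A\in\Ac_d(K,L)$. Then, for absolute constants $c_0$ and $C$,
\[
c_0L^{-7}\min\{d,e^{\gamma(K)}\}-1\ \le\ q_*\ \le\ \min\big\{d,\ e^{\gamma(K)}(L+\log d)^C\big\}.
\]
The same bounds hold with matrix function queries in place of products.
\end{cor}

\section{Results for natural classes of drifts}

\begin{prop}[Values of the exponent]\label{prop:values}
Let $0<\omega\le L$, and let $G=0.9159\ldots$ be Catalan's constant. Among drifts with $\|A\|\le L$, the conditions below define classes $\Ac_d(K,L)$ with the stated $K$ and $\gamma(K)$. In the third row, $0\le\eta\le2\omega^3/L^2$.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Condition & $K$ & $\gamma(K)$\\
\midrule
$A=A^\top$ & $[-L,L]$ & $0$\\
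$A+A^\top\preceq0$ & $L\D\cap\{\re w\le0\}$ & $0$\\
$\frac12\|A-A^\top\|\le\omega$ & $L\D\cap\{|\im w|\le\omega\}$ & $4G\omega/\pi^2-\eta$\\
none & $L\D$ & $L/\pi$\\
\bottomrule
\end{tabular}
\end{center}
\end{prop}

\paragraph{Equilibrium and dissipative drifts}
In the first two rows, the suggestion of \cite{ZS} succeeds. Each cost entry, training sample and regression target needs a number of products polynomial in $L$ and $\log d$.

\paragraph{The price of irreversibility}
In the third row the exponent is at most $4G\omega/\pi^2\approx0.371\,\omega$, however large the symmetric part is. The symmetric part affects only the polynomial factor. The constant cannot be lowered: for $\omega\ge2$, $L=\omega^{3/2}$ and $d\ge e^{\omega}$, Theorem~\ref{thm:lower} requires $e^{4G\omega/\pi^2}/\mathrm{poly}(\omega)-1$ queries.

\paragraph{General drifts}
For $d\ge2$, take $L=\pi\log d$ in the last row. Each task in Theorem~\ref{thm:lower} then needs $\Omega(d/\log^7d)$ queries as $d\to\infty$. If every product costs $d^2$ operations, as it does for an unstructured matrix, matrix-free methods improve the $O(d^3)$ bound of \cite{ZS} by at most a polylogarithmic factor in the worst case.

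\paragraph{A small example}
The large fluctuations occur in dimensions typical of single cell studies. For $L>2\pi n$, the construction in Appendix~\ref{app:amp} gives a real $2n\times2n$ matrix $A_0$ with eigenvalues $\pm2\pi i,\dots,\pm2\pi in$ and $\|A_0\|\le L$, for which
\[
\max_t\|\Omega_t\|^{1/2}\ \ge\ \|A_0^{-1}\|\ \ge\ \frac{(L/2\pi)^{2n}}{L\,(n!)^2}.
\]
With $d=20$ and $L=63$ this exceeds $10^5$, against $\frac12$ for every symmetric drift.

\section{Discussion}

The formulae of \cite{ZS} have the same form in and out of equilibrium, but their matrix-free cost differs. Up to polynomial factors, one number $\gamma(K)$ gives the exponent of both the largest fluctuation of a pinned path and the worst-case number of queries. It is positive only if the class contains drifts that are asymmetric and drifts with an indefinite symmetric part. When a reference is fitted from data, either a bound on the antisymmetric part or the constraint $A+A^\top\preceq0$ therefore controls the cost in advance.

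\paragraph{Limitations}
The bounds are worst-case over a class, and an individual matrix with a large numerical range can be easy. The powers of $L$ and $\log d$ are not optimised, and the upper bounds assume exact arithmetic. The lower bound does not restrict algorithms that read the entries of $A$, such as those based on fast matrix multiplication or on a known low-rank structure. Degenerate noise is not covered.

\appendix

\section{Theoretical results}\label{app}

For a path, $\|\cdot\|$ is the $L^2[0,1]$ norm, and $H_0^1$ is the space of $H^1$ paths that vanish at $0$ and $1$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $C,C_1,C_2,\dots$ denote absolute constants. We write
\[
D_Ax=\dot x-Ax,\qquad \Lambda(A)=\max\Big\{1,\ \sup_{0\ne x\in H_0^1}\frac{\|x\|}{\|D_Ax\|}\Big\}.
\]

\subsection{Some calculations on pinned paths}

A path from $a$ with $D_Ax=f$ ends at $b$ exactly when $\int_0^1e^{(1-s)A}f(s)\dd s=b-e^Aa$. The solution of least norm is
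\begin{equation}\label{eq:control}
f(s)=e^{(1-s)A^\top}\Phi_1^{-1}(b-e^Aa).
\end{equation}
Hence
\begin{equation}\label{eq:action}
2c(a,b)=\min\{\|D_Ax\|^2:\ x(0)=a,\ x(1)=b\}.
\end{equation}
With the further constraint $x(t)=z$, the minimum is $2c_t(a,z)+2c_{1-t}(z,b)$. Comparing with \eqref{eq:pinned}, the minimiser in \eqref{eq:action} is the path $t\mapsto\mu_t(a,b)$, and
\begin{equation}\label{eq:omega}
z^*\Omega_t^{-1}z=\min\{\|D_Ax\|^2:\ x\in H^1_0,\ x(t)=z\},\qquad
\|\Omega_t\|^{1/2}=\sup_{0\neq x\in H_0^1}\frac{|x(t)|}{\|D_Ax\|}.
\end{equation}
These variational problems define $P_t,Q_t,\Omega_t$ for complex $A$ as well. The definitions agree with \eqref{eq:pinned} for real $A$, and they respect unitary equivalence and direct sums.

\begin{lem}\label{lem:basic}
Let $A$ be real or complex.
\begin{enumerate}
\item[(i)] If $\|A\|\le L$, then $\|\Omega_t\|\le3L\Lambda(A)^2$ and $\|P_t\|,\|Q_t\|\le3L^{3/2}\Lambda(A)$.
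\item[(ii)] $\Lambda(A-I)\le e\Lambda(A)$. Replacing $A$ by $A-I$ multiplies $c(0,b)$ by a factor in $[1,e^2]$, and divides $\|\Omega_t\|^{1/2}$ by at most $e$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $\Lambda=\Lambda(A)$. For $x\in H_0^1$ and $f=D_Ax$,
\[
|x(t)|^2=2\re\int_0^t\langle x,Ax+f\rangle\dd s\le2(L\Lambda^2+\Lambda)\|f\|^2\le3L\Lambda^2\|f\|^2 .
\]
This bounds $\Omega_t$ by \eqref{eq:omega}. The straight line $l$ from $a$ to $b$ satisfies
\begin{equation}\label{eq:line}
\|D_Al\|\le(1+L)(|a|+|b|).
\end{equation}
We have $\mu=l-x$, where $x\in H_0^1$ and $D_Ax$ is the orthogonal projection of $D_Al$ onto $D_AH_0^1$. Therefore
\[
|\mu_t|\le\big(1+\sqrt{3L}\,\Lambda(1+L)\big)(|a|+|b|)\le3L^{3/2}\Lambda\,(|a|+|b|).
\]

(ii) All three claims follow from $D_{A-I}(e^{-t}x)=e^{-t}D_Ax$, together with \eqref{eq:action} and \eqref{eq:omega}.
\end{proof}

\subsection{The exponent (Proposition \ref{prop:values})}

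Optional stopping gives $\E\re Z_\tau=0$, which is the second equality in \eqref{eq:gamma}. Since $(\re Z_t)_+$ is a submartingale, $\gamma$ is increasing under inclusion. Brownian scaling gives $\gamma(sK)=s\gamma(K)$ for $s>0$.

\begin{lem}\label{lem:geom}
Let $K$ be admissible.
\begin{enumerate}
\item[(i)] $\gamma(K+\D)\le\gamma(K)+2$.
\item[(ii)] If $\gamma(K)>6$, there is an admissible $K_0$ with $0\in\inter K_0$, $K_0+3\D\subset K$ and $\gamma(K_0)\ge\gamma(K)-6$.
\item[(iii)] Suppose that $0\in\inter K$, and let $H$ be the harmonic extension to $K$ of the boundary values $(\re w)_+$. Then $H(iy)\le H(0)=\gamma(K)$ whenever $y\in\R$ and $iy\in K$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that, for $r\ge0$,
\begin{equation}\label{eq:half}
K\subset\{w:\re(e^{-i\alpha}w)\le r\}\quad\Longrightarrow\quad\gamma(K)\le2r .
\end{equation}
We may assume that $0\in\inter K$. Write $Z_\tau=\xi+i\zeta$. Then $\E\xi=0$ and $\E\xi^2=\E\zeta^2$, and the symmetry of $K$ gives $|\zeta\sin\alpha|\le r-\xi\cos\alpha$. If $|\cos\alpha|\ge\frac12$, one of $\pm\xi$ is at most $2r$ almost surely, so $\gamma(K)=\E\xi_+=\E\xi_-\le2r$. Otherwise, squaring and taking expectations gives $(\sin^2\alpha-\cos^2\alpha)\E\xi^2\le r^2$. Then $\E\xi^2\le2r^2$, and $\gamma(K)\le r$.

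Suppose that $0\in\inter K$, and let $r$ be the distance from $0$ to $\partial K$. A supporting line at a nearest boundary point and \eqref{eq:half} give $\gamma(K)\le2r$. Convexity and $r\D\subset K$ give $K+\D\subset(1+1/r)K$, which proves (i). If $\gamma(K)>6$, then $r>3$, and $K_0=(1-3/r)K$ satisfies (ii). If instead $0\notin\inter K$, then $K$ lies in a closed half-plane bounded by a line through $0$. In that case (i) follows from \eqref{eq:half} for $K+\D$ with $r=1$.

For (iii) we use a reflection argument. Convex domains are regular, so $H$ is continuous on $K$. Also $H(w)\ge(\re w)_+$, because the right side is subharmonic. By symmetry, take $y>0$. The vertical sections of $K$ are intervals centred on the real axis, so the reflection $w^*=\bar w+iy$ maps the cap $K\cap\{\im w\ge y/2\}$ into $K$. The function $H(w^*)-H(w)$ is harmonic inside the cap and vanishes on $\im w=y/2$. On the rest of the boundary of the cap, $H(w)=(\re w)_+=(\re w^*)_+\le H(w^*)$. So the function is nonnegative on the cap. Take $w=iy$.
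\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:values}]
The real and imaginary parts of $v^*Av$ are the quadratic forms of the Hermitian matrices $(A+A^\top)/2$ and $(A-A^\top)/2i$. This identifies the sets $K$. In the first two rows $0\notin\inter K$. In the last row $Z_\tau$ is uniform on the circle of radius $L$, so $\gamma=L/\pi$.

For the third row, let $\tau'\ge\tau$ be the exit time from the strip $|\im w|<\omega$. Its mean is at most $\omega^2$ from any starting point. From $0$, the density of $\re Z_{\tau'}$ is $(2\omega)^{-1}\operatorname{sech}(\pi x/2\omega)$. Since $\int_0^\infty x\operatorname{sech}x\dd x=2G$, we get $\E(\re Z_{\tau'})_+=4G\omega/\pi^2$. Optional stopping and the strong Markov property give
\[
0\le\frac{4G\omega}{\pi^2}-\gamma(K)\le\E|\re Z_{\tau'}-\re Z_\tau|\le\omega\,\Pb(\tau<\tau').
\]
Finally, $\Pb(\tau<\tau')\le\Pb(|Z_\tau|=L)\le2\E\tau/L^2\le2\omega^2/L^2$.
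\end{proof}

\subsection{Fluctuations of the bridge (Theorem \ref{thm:fluct})}\label{app:amp}

\begin{prop}\label{prop:poincare}
If $A\in\Ac_d(K,L)$, then $\Lambda(A)\le8\sqrt L\,e^{\gamma(K)}$.
\end{prop}

\begin{proof}
Let $x\in H_0^1$ and $f=D_Ax$, normalised so that $\|f\|=1$. The transforms $\hat x(w)=\int_0^1e^{-wt}x(t)\dd t$ and $\hat f(w)$ are entire. Integration by parts and the Cauchy--Schwarz inequality give
\[
(w-A)\hat x(w)=\hat f(w),\qquad |\hat f(w)|\le e^{(\re w)_+-\re w}.
\]
Put $K'=K+\D$. If $w\notin\inter K'$, then $w$ is at distance at least $1$ from $W(A)$. So $|(w-A)v|\ge|v|$ for all $v$, and
\begin{equation}\label{eq:outside}
|\hat x(w)|\le|\hat f(w)|\qquad(w\notin\inter K').
\end{equation}
Suppose that $iy\in\inter K'$, which implies $0\in\inter K'$. Let $H$ be the function of Lemma~\ref{lem:geom}(iii) for $K'$. The subharmonic function $\log|\hat x(w)|$ is at most $H(w)-\re w$ on $\partial K'$, and hence on $K'$. By Lemma~\ref{lem:geom},
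\[
|\hat x(iy)|\le e^{H(iy)}\le e^{\gamma(K')}\le e^{\gamma(K)+2}.
\]
At most $1+(L+1)/\pi\le L$ of the points $2\pi ik$, $k\in\mathbb Z$, lie in $\inter K'$. For the others we use \eqref{eq:outside}. Parseval's identity gives
\[
\|x\|^2=\sum_k|\hat x(2\pi ik)|^2\le1+Le^{2\gamma(K)+4}\le64Le^{2\gamma(K)}.\qedhere
\]
\end{proof}

With Lemma~\ref{lem:basic}(i) and $8\sqrt3<14$, this proves the upper bound in Theorem~\ref{thm:fluct}.

\begin{prop}\label{prop:amp}
Let $L\ge2\pi$, and let $K_0\subset L\D$ be admissible with $\gamma(K_0)>2\log L$. There is an invertible real matrix $A_0$ of size $N\le L/\pi$ with
\[
W(A_0)\subset K_0,\qquad\|A_0\|\le\max_{w\in K_0}|w|,\qquad e^{A_0}=I,\qquad\|A_0^{-1}\|\ge L^{-3}e^{\gamma(K_0)} .
\]
\end{prop}

\begin{proof}
\emph{The Green function.} Let $\varphi$ be the conformal map of the open unit disc onto $\inter K_0$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By the symmetry of $K_0$, its Taylor coefficients are real. The Green function with pole $0$ is $g=-\log|\varphi^{-1}|$, which we extend by zero. Schwarz's lemma for $\varphi/L$ gives $g(w)\le\log(L/|w|)$ when $|w|\le L$. Schwarz's lemma for $\varphi^{-1}(s\varphi)$, with $0<s<1$, shows that $g$ is nonincreasing along rays from $0$.

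The distributional Laplacian of $(\re w)_+$ is length measure on the imaginary axis. The Poisson--Jensen formula \cite[Section~4.5]{ransford} therefore gives $\gamma(K_0)=\frac1\pi\int_0^\infty g(iy)\dd y$. Comparing the sum with the integral,
\begin{equation}\label{eq:green}
\sum_{k\ne0}g(2\pi ik)\ge\frac1\pi\int_{2\pi}^\infty g(iy)\dd y
\ge\gamma(K_0)-2\log\frac{eL}{2\pi}\ge\gamma(K_0)-2\log L>0 .
\end{equation}
So the nonzero points of $2\pi i\mathbb Z$ in $\inter K_0$ are $2\pi ik$ with $1\le|k|\le n$, for some $1\le n\le L/2\pi$.

\emph{The matrix.} Put $z_k=\varphi^{-1}(2\pi ik)$, so that $z_{-k}=\bar z_k$, and let
\[
\theta(z)=\prod_{1\le|k|\le n}\frac{z-z_k}{1-\bar z_kz},\qquad\Hc=H^2\ominus\theta H^2,
\]
where $H^2$ is the Hardy space of the disc. By \eqref{eq:green}, $0<\theta(0)=\prod|z_k|\le L^2e^{-\gamma(K_0)}$. The space $\Hc$ has dimension $N=2n$ and is spanned by the kernels $(1-\bar z_kz)^{-1}$. It is closed under conjugation of Taylor coefficients, so it has an orthonormal basis of functions with real coefficients. Let $T_\varphi$ be multiplication by $\varphi$ on $H^2$, and let $A_0$ be the matrix of its compression to $\Hc$ in that basis.

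The matrix $A_0$ is real, and $\|A_0\|\le\sup|\varphi|$. For a unit vector $h\in\Hc$, the number $\langle A_0h,h\rangle$ is the average of $\varphi$ on the circle with weight $|h|^2$, so it lies in $K_0$. The kernel at $z_k$ is an eigenvector of $T_\varphi^*$ with eigenvalue $\overline{\varphi(z_k)}$. Hence $A_0^*=T_\varphi^*|_{\Hc}$, and $A_0$ has the $N$ distinct nonzero eigenvalues $2\pi ik$. It is therefore invertible, and $e^{A_0}=I$.

\emph{The small singular value.} The function $h=1-\theta(0)\theta$ lies in $\Hc$, and $\|h\|^2=1-\theta(0)^2=\|\theta-\theta(0)\|^2$. Since $T_\varphi^*1=\overline{\varphi(0)}=0$,
\[
\|A_0^*h\|=\theta(0)\,\|T_\varphi^*(\theta-\theta(0))\|\le L\,\theta(0)\,\|h\| .
\]
Thus $\|A_0^{-1}\|\ge1/(L\theta(0))\ge L^{-3}e^{\gamma(K_0)}$.
\end{proof}

\paragraph{Proof of the lower bound in Theorem \ref{thm:fluct}}
Assume that $\gamma(K)>6+2\log L$. Then $L\ge\pi\gamma(K)>6\pi$. Take $K_0$ from Lemma~\ref{lem:geom}(ii) and $A_0$ from Proposition~\ref{prop:amp}, and put
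\begin{equation}\label{eq:Gamma}
\Gamma=\|A_0^{-1}\|\ge e^{-6}L^{-3}e^{\gamma(K)} .
\end{equation}
Choose a real unit vector $f^\circ$ with $|A_0^{-1}f^\circ|=\Gamma$, and let $x^\circ(t)=A_0^{-1}(e^{tA_0}-I)f^\circ$. Since $e^{A_0}=I$,
\begin{equation}\label{eq:loop}
x^\circ\in H_0^1,\qquad D_{A_0}x^\circ=f^\circ,\qquad\int_0^1x^\circ\dd t=-A_0^{-1}f^\circ .
\end{equation}
So $|x^\circ(t_*)|\ge\Gamma$ for some $t_*\in(0,1)$. By \eqref{eq:omega}, the drift $A_0$ has $\|\Omega_{t_*}\|^{1/2}\ge\Gamma$. The $d\times d$ matrix $(A_0\oplus0)-I$ is stable, and it lies in $\Ac_d(K,L)$ because $K_0+3\D\subset K\subset L\D$. By Lemma~\ref{lem:basic}(ii), it has $\|\Omega_{t_*}\|^{1/2}\ge\Gamma/e$. \qed

The small example in Section~4 uses the last two steps of the proof of Proposition~\ref{prop:amp} with $\varphi(z)=Lz$ and $z_k=2\pi ik/L$ for $1\le|k|\le n$, followed by \eqref{eq:loop}.

\subsection{The lower bound (Theorem \ref{thm:lower})}

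We take $c_0\le e^{-6}$. The bound is then trivial if $\gamma(K)\le6+2\log L$, so we assume the opposite. We keep $K_0,A_0,N,\Gamma,f^\circ,x^\circ,t_*$ from above.

\paragraph{Oscillators that suppress the loop}
Let $k_0$ be the largest integer with $2\pi ik_0\in K_0+\D$, and let $p=2k_0+1\le1+L/\pi\le L$. Define
\[
J=0\oplus\bigoplus_{k=1}^{k_0}\begin{pmatrix}0&-2\pi k\\2\pi k&0\end{pmatrix},\qquad v=p^{-1/2}(1,\dots,1)^\top\in\R^p .
\]
The matrix $J$ is antisymmetric and $e^J=I$. It has unit eigenvectors $u_k$ with eigenvalues $2\pi ik$, $|k|\le k_0$, and $|u_k^*v|=p^{-1/2}$. For $\beta\in\C$ let
\[
A(\beta)=\begin{pmatrix}A_0&0\\ \beta\,v\otimes I_N&J\otimes I_N\end{pmatrix}=A(0)+\beta E .
\]
This matrix has size $\ell=N(1+p)\le L^2$. We have $\|E\|=1$, $W(A(0))\subset K_0+\D$ and $\|A(0)\|\le L-2$.

\begin{lem}\label{lem:gadget}
If $0<|\beta|\le1$, then $\Lambda(A(\beta))\le3\sqrt L/|\beta|$.
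\end{lem}

\begin{proof}
Let $x=(y,z)\in H_0^1$ and $D_{A(\beta)}x=f=(f_1,f_2)$. At $w=2\pi ik$,
\[
(w-A_0)\hat y=\hat f_1,\qquad(w-J\otimes I_N)\hat z-\beta\,v\otimes\hat y=\hat f_2 .
\]
If $|k|>k_0$, then $w$ is at distance more than $1$ from $W(A_0)$, so $|\hat y|\le|\hat f_1|$. If $|k|\le k_0$, multiply the second equation by $u_k^*\otimes I_N$. The term in $\hat z$ vanishes, which leaves $|\hat y|\le\sqrt p\,|\hat f_2|/|\beta|$. Parseval's identity gives $\|y\|\le\sqrt L\,\|f\|/|\beta|$. Since $e^{tJ}$ is orthogonal and $z(0)=0$, we also have $|z(t)|\le|\beta|\,\|y\|+\|f_2\|\le2\sqrt L\,\|f\|$.
\end{proof}

\paragraph{The hard drifts}
Let $c_1\in(0,1)$ be a small absolute constant, to be fixed below. Let $m$ be the largest even integer with
\begin{equation}\label{eq:m}
m\le c_1\min\{d/L^2,\ \Gamma/L^3\}.
\end{equation}
We will show that each task needs at least $m/N\ge m/L$ queries. By \eqref{eq:Gamma}, this proves the theorem with $c_0=c_1e^{-6}$. We may assume that $m\ge2$.

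For $U\in O(m)$ put $S=(I-U)/2$ and
\[
A_U=A(0)\otimes I_m+E\otimes S-I .
\]
We pad $A_U$ with a block $-I$ to reach dimension $d$, and call the first $\ell m$ coordinates \emph{active}. Since $\|E\otimes S-I\|\le2$ and $K_0+3\D\subset K$, the padded matrix lies in $\Ac_d(K,L)$. It is block triangular. Its spectrum lies in $-1+2\pi i\mathbb Z$ and does not depend on $U$, so it is stable.

A matrix function query to $A_U$ can be answered with $N$ products with $U$ or $U^\top$. To see this, let $Y_w=(w+1-A(0))^{-1}$. This matrix is block diagonal, so $EY_wE=0$, and
\[
(w-A_U)^{-1}=Y_w\otimes I_m+Y_wEY_w\otimes S .
\]
By Cauchy's formula, $h(A_U)=h(A(0)-I)\otimes I_m+E_h\otimes S$. Here $E_h$ does not depend on $U$ and is supported on its first $N$ columns. Applying $E_h\otimes S$ or its transpose to a vector takes $N$ products with $S$ or $S^\top$.

\paragraph{Two facts about random orthogonal matrices}
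From now on $U$ is Haar distributed on $O(m)$. The first fact is a direct consequence of the hidden Haar argument of \cite{DEM}.

\begin{lem}\label{lem:haar}
The output of an algorithm that makes fewer than $m$ products with $U$ or $U^\top$ is independent of $\det U$.
\end{lem}

\begin{proof}
Fix the internal randomness of the algorithm. We claim that after $j$ queries the answers determine $U$ on a subspace $\mathcal V$ of dimension at most $j$, and that $U$ is conditionally a uniform isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. This holds for $j=0$. A further product with $U$ reveals either nothing or the image of one unit vector of $\mathcal V^\perp$ that is determined by the past. Conditioned on that image, a uniform isometry is uniform between the remaining orthogonal complements. A product with $U^\top=U^{-1}$ is handled in the same way, with the two sides exchanged. This proves the claim.

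At the end $\mathcal V^\perp\ne\{0\}$. Composing $U$ with the reflection along a unit vector of $\mathcal V^\perp$ preserves its conditional law and changes the sign of $\det U$.
\end{proof}

\begin{lem}\label{lem:events}
There is an absolute constant $C_1$ such that the following hold for all even $m\ge2$.
\begin{enumerate}
\item[$(+)$] Given $\det U=1$, with probability at least $0.99$, we have $\|S^{-1}\|_F^2\le C_1m^2$ and $|S^{-1}e_1|^2\le C_1m$.
\item[$(-)$] Given $\det U=-1$, with probability at least $0.99$, there is a real unit vector $u$ with $Uu=u$ and $\langle u,e_1\rangle^2\ge1/(C_1m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\det U=1$, the eigenvalues of $U$ are $e^{\pm i\alpha_j}$ with $\alpha_j\in[0,\pi]$. By Weyl's integration formula \cite[Chapter~3]{meckes}, the mean density of the angles $\alpha_j$ is
\[
\frac1\pi\Big(1+2\sum_{k=1}^{m/2-1}\cos^2k\alpha\Big)\le\frac m\pi .
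\]
The singular values of $S$ are $\sin(\alpha_j/2)\ge\alpha_j/\pi$, each taken twice. Let $\delta=1/300$. The probability that some angle is below $\delta/m$ is at most $\delta$. The other angles contribute at most $2\pi m^2/\delta$ to $\|S^{-1}\|_F^2$ in expectation. Hence $\|S^{-1}\|_F^2\le2\pi m^2/\delta^2$ with probability at least $1-2\delta$.

Both conditional laws are unchanged if $U$ is conjugated by an independent Haar matrix. So $e_1$ may be replaced by an independent uniform unit vector $\xi$. Now $\E[|S^{-1}\xi|^2\mid U]=\|S^{-1}\|_F^2/m$, and Markov's inequality completes the proof of $(+)$.

If $\det U=-1$, the eigenvalue $-1$ has odd multiplicity. Since $m$ is even, so does the eigenvalue $1$. For a fixed unit vector $u$, we have $\Pb(\langle u,\xi\rangle^2<s/m)\le C\sqrt s$, which gives $(-)$.
\end{proof}

We refer to these two events as $(+)$ and $(-)$. On $(-)$ we have $Su=0$ and $u^\top S=0$. For each task we now give a test on the output whose probability depends on $\det U$. By Lemma~\ref{lem:haar}, the algorithm must then make at least $m/N$ queries.

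\paragraph{Task (a)}
Let $X$ be the active part of a sample from $\rho_{t_*}$. The matrix $S$ is normal, with eigenvalues $\beta_j\in\D$. So $A_U$ is unitarily equivalent to $\bigoplus_j(A(\beta_j)-I)$, and each block has size $\ell$ and norm at most $L$. On $(+)$, the bounds on the second moments of $\rho_0,\rho_1$ and Lemmas~\ref{lem:basic} and~\ref{lem:gadget} give
\begin{align*}
\E|X|^2&\le3\big(\|P_{t_*}\|_F^2+\|Q_{t_*}\|_F^2+\operatorname{tr}\Omega_{t_*}\big)
\le81\,\ell L^3\sum_j\Lambda(A(\beta_j)-I)^2\\
&\le CL^6\|S^{-1}\|_F^2\le CC_1L^6m^2 .
\end{align*}
Here $P_{t_*},Q_{t_*},\Omega_{t_*}$ denote the active blocks. Let $R=C_2L^3m\ge5$, with $C_2$ so large that $\Pb(|X|>R)\le0.01$ on $(+)$.

On $(-)$, the path $x=(x^\circ,0)\otimes u$ satisfies $D_{A_U+I}\,x=(f^\circ,0)\otimes u$. By \eqref{eq:omega} and Lemma~\ref{lem:basic}(ii), $\|\Omega_{t_*}\|^{1/2}\ge\Gamma/e$. Given the endpoints, some one-dimensional projection of $X$ is therefore Gaussian with standard deviation at least $\Gamma/e$. Whatever its mean,
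\[
\Pb(|X|\le2R)\le\frac{4eR}{\sqrt{2\pi}\,\Gamma}\le5C_2c_1\le0.01
\]
by \eqref{eq:m}, if $c_1$ is small enough.

Under either accuracy guarantee, the output can be coupled with an exact sample so that the two are within distance $2$ with probability at least $0.6$. Test whether the active part of the output has norm greater than $3R/2$. This has probability at most $0.42$ given $\det U=1$, and at least $0.58$ given $\det U=-1$.

\paragraph{Task (b)}
Define
\[
z^\circ(t)=\int_0^t\big(e^{(t-s)J}v\big)\otimes x^\circ(s)\dd s,\qquad b=\Big(0,\frac{z^\circ(1)}{|z^\circ(1)|}\Big)\otimes e_1,
\]
with $b$ padded by zeros. The vector $b$ does not depend on $U$. Multiplying $z^\circ(1)$ by $u_0^*\otimes I_N$ and using \eqref{eq:loop} gives $|z^\circ(1)|\ge\Gamma/\sqrt L$.

Consider first the drift $A_U+I$. On $(+)$, put $\zeta=S^{-1}e_1/|z^\circ(1)|$. The path $(x^\circ\otimes\zeta,\ z^\circ\otimes S\zeta)$ joins $0$ to $b$, and $D_{A_U+I}$ maps it to $(f^\circ\otimes\zeta,0)$. By \eqref{eq:action} and \eqref{eq:m},
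\[
2c(0,b)\le|\zeta|^2\le C_1Lm/\Gamma^2\le C_1c_1^2/m .
\]
On $(-)$, let $(y,z)$ be any path from $0$ to $b$, with image $(f_1,f_2)$ under $D_{A_U+I}$. Let $z^u$ and $f_2^u$ be the contractions of $z$ and $f_2$ with $u$ in the factor $\R^m$. Since $u^\top S=0$, we have $\dot z^u=(J\otimes I_N)z^u+f_2^u$. So $|\langle u,e_1\rangle|=|z^u(1)|\le\|f_2\|$, and $2c(0,b)\ge1/(C_1m)$.

By Lemma~\ref{lem:basic}(ii), there is an absolute constant $C_3$ such that the drift $A_U$ has
\begin{equation}\label{eq:gap}
c(0,b)\le\frac{C_3c_1^2}{m}\ \text{ on }(+),\qquad c(0,b)\ge\frac1{C_3m}\ \text{ on }(-).
\end{equation}
If $c_1$ is small enough, an estimate within a factor $2$ separates the two cases. It then identifies $\det U$ with probability at least $0.99\cdot\frac23>\frac12$.

\paragraph{Task (c)}
Let $\lambda^2=2C_3m$. Take $\rho_0$ uniform on $\{\pm e\lambda b\}$ and $\rho_1$ uniform on $\{\pm\lambda b\}$. By \eqref{eq:m}, these points have norm at most $\sqrt d$ if $c_1$ is small enough. The oscillator coordinates span an invariant subspace of $A_U$, and $e^J=I$, so $e^{A_U}b=b/e$. By \eqref{eq:cost}, a pair with equal signs has cost $0$, and a pair with opposite signs has cost $4\lambda^2c(0,b)$. Minimising \eqref{eq:static} gives
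\[
\rho_{01}(\text{opposite signs})=\big(1+e^{4\lambda^2c(0,b)}\big)^{-1}.
\]
By \eqref{eq:gap}, this is at most $0.01$ on $(-)$. If $c_1$ is small enough, it is at least $0.49$ on $(+)$. So the output has opposite signs with probability at most $0.22$ given $\det U=-1$, and at least $0.28$ given $\det U=1$.

The constants $C_1,C_2,C_3$ do not depend on $c_1$, so one choice of $c_1$ meets all the requirements. \qed

\subsection{The algorithm (Theorem \ref{thm:upper})}

\begin{lem}\label{lem:solver}
Let $A\in\Ac_d(K,L)$ and $0<\delta<\frac12$. Given $a$ and $b$, one can compute a polynomial path $\tilde\mu$ from $a$ to $b$, of degree $k=O(L+\log(1/\delta))$, with
\[
\big\|\tfrac{\mathrm d}{\mathrm dt}(\tilde\mu-\mu(a,b))\big\|\le\delta(|a|+|b|).
\]
This takes $O(L^{5/2}e^{\gamma(K)}k^2)$ products.
\end{lem}

\begin{proof}
By scaling, assume that $|a|+|b|=1$. Put $\Lambda_*=8\sqrt L\,e^{\gamma(K)}$ and $\kappa=(1+L)(1+L\Lambda_*)$. Since $\gamma(K)\le L/\pi$, we have $\log\kappa=O(L)$. For $x\in H_0^1$, Proposition~\ref{prop:poincare} and $\|x\|\le\|\dot x\|$ give
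\begin{equation}\label{eq:equiv}
(1+L\Lambda_*)^{-1}\|\dot x\|\le\|D_Ax\|\le(1+L)\|\dot x\| .
\end{equation}
Below, the distance between two paths from $a$ to $b$ is the $L^2$ distance between their derivatives.

By \eqref{eq:control}, $f=D_A\mu$ solves $\dot f=-A^\top f$. By \eqref{eq:line}, $\|f\|\le1+L$, so $|f(0)|\le e^L(1+L)$. The pair $(\mu,f)$ solves a linear equation with a constant matrix of norm at most $L+1$. So the $j$th Taylor coefficient of $\mu$ at $0$ is at most $e^{O(L)}(L+1)^j/j!$. Truncate at a degree $k=O(L+\log(1/\delta))$, and add a linear term to restore the endpoint $b$. This gives a polynomial path within $\delta/2\kappa$ of $\mu$.

Let $\mu^k$ minimise $\|D_Ax\|$ over polynomial paths of degree at most $k$ from $a$ to $b$. For all such paths, $\|D_Ax\|^2=\|D_A\mu\|^2+\|D_A(x-\mu)\|^2$. So $\mu^k$ also minimises $\|D_A(x-\mu)\|$. By \eqref{eq:equiv}, it is within $\delta/2$ of $\mu$.

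Choose a basis of the scalar polynomials of degree at most $k$ that vanish at $0$ and $1$, with orthonormal derivatives. Expand $\mu^k-l$ in this basis, with coefficients in $\R^d$. The coefficients solve a positive definite linear system. By \eqref{eq:equiv}, its spectrum lies in the known interval $[(1+L\Lambda_*)^{-2},(1+L)^2]$. By \eqref{eq:line}, its solution has norm at most $\kappa$. The system matrix is a sum of Kronecker products of known scalar matrices with $I$, $A$, $A^\top$ and $A^\top A$. So applying it, or forming the right side, takes $O(k)$ products. After $j$ steps, Chebyshev iteration has relative error at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^j$ \cite[Chapter~12]{saad}. Hence $O(\kappa\log(\kappa/\delta))=O(\kappa k)$ steps reach error $\delta/2$.
\end{proof}

\paragraph{Part (a)}
Lemma~\ref{lem:solver} yields $\mu_t(a,b)$ and $c(a,b)=\frac12\|D_A\mu\|^2$. Since $D_A\mu$ is orthogonal to $D_AH_0^1$, the endpoints may be varied along straight lines. This gives
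\begin{equation}\label{eq:grad}
\nabla_bc=\int_0^1(I-sA^\top)D_A\mu\dd s,\qquad\nabla_ac=-\int_0^1\big(I+(1-s)A^\top\big)D_A\mu\dd s .
\end{equation}
With $\tilde\mu$ in place of $\mu$, all these quantities take $O(k)$ further products. For $0<s\le1$, the cost $c_s$ equals $1/s$ times the cost $c$ of the drift $sA\in\Ac_d(sK,L)$, and $\gamma(sK)\le\gamma(K)$. So \eqref{eq:grad} also yields the targets \eqref{eq:targets}.

To sample, let $\Xi_s=\int_0^se^{(s-r)A}\dd B_r$. Then $\E[\Xi_t\mid\Xi_1]=Q_t\Xi_1$, so
\[
\Xi_t+\mu_t(a,\,b-\Xi_1)\ \sim\ \Nc(\mu_t(a,b),\Omega_t).
\]
We have $\Xi_s=\sum_jA^jg_{j,s}$, where $g_{j,s}=\int_0^s\frac{(s-r)^j}{j!}\dd B_r$. The vectors $g_{j,s}$ are jointly Gaussian with explicit covariances that do not involve $A$, and $\E|g_{j,s}|^2\le d/(j!)^2$. Truncating the series gives $(\Xi_t,\Xi_1)$ to $L^2$ error $\delta$ with $O(L+\log(d/\delta))$ products.

In each of these computations the final error is at most $\delta\,e^{O(L)}(dV)^{O(1)}$. It is therefore enough to take $\log(1/\delta)=O(L+\log(dV/\varepsilon))$.

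\paragraph{Preliminaries for parts (b) and (c)}
We have $\|P_t\|,\|Q_t\|\le e^{O(L)}$, and the error in Lemma~\ref{lem:solver} is proportional to $|a|+|b|$. So it is enough to sample $\rho_{01}$ to Wasserstein-2 error $\varepsilon e^{-O(L)}$ and then use the sampler of part (a).

Let $M=\Phi_1^{-1}e^A$, so that
\[
c(a,b)=c(a,0)+c(0,b)-\langle b,Ma\rangle .
\]
By \eqref{eq:action}, $-\langle b,Ma\rangle=\langle D_A\mu(a,0),D_A\mu(0,b)\rangle$. Hence \eqref{eq:line} gives $\|M\|\le(1+L)^2$. The vectors $Ma=-\nabla_bc(a,0)$ and $M^\top b=-\nabla_ac(0,b)$ can be computed from \eqref{eq:grad}.

We also use a standard identity. Suppose that a coupling $\nu_*$ has density $\exp(f_0(a)+f_1(b)-c(a,b))$ with respect to $\rho_0\otimes\rho_1$, with $f_0,f_1$ integrable. Substituting in \eqref{eq:static} gives, for every coupling $\nu$,
\begin{equation}\label{eq:pyth}
F(\nu)=F(\nu_*)+\KL(\nu\,|\,\nu_*).
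\end{equation}
In particular, $\nu_*=\rho_{01}$.

\paragraph{Part (b)}
We use a rearrangement of the Gaussian coupling of \cite{janati,ZS}. Let $\rho_i=\Nc(m_i,\Sigma_i)$, and put
\[
T=\Sigma_1^{1/2}M\Sigma_0^{1/2},\qquad\psi(s)=\frac2{1+\sqrt{1+4s}},\qquad\Psi=\psi(TT^\top).
\]
For independent standard Gaussian vectors $\xi,\xi'$, let $\zeta=\Psi T\xi+\Psi^{1/2}\xi'$. Since $s\psi(s)^2+\psi(s)=1$, the vector $\zeta$ is standard Gaussian. The only cross term in the log density of $(\xi,\zeta)$ is $\langle\zeta,T\xi\rangle$. By \eqref{eq:pyth},
\[
\big(m_0+\Sigma_0^{1/2}\xi,\ m_1+\Sigma_1^{1/2}\zeta\big)\sim\rho_{01}.
\]

The spectrum of $TT^\top$ lies in $[0,s_*]$, where $s_*=(1+L)^4$. Both $\psi$ and $\psi^{1/2}$ are holomorphic and bounded by $2$ off $(-\infty,-\frac14]$. By Bernstein's bound \cite[Theorem~8.1]{ATAP}, their $j$th Chebyshev coefficients on $[0,s_*]$ are at most $4(1+s_*^{-1/2})^{-j}$ in absolute value. Truncation at degree $k'=O(L^2\log(L/\delta'))$ thus has uniform error at most $\delta'$. It is enough to take $\log(1/\delta')=O(L+\log(d/\varepsilon))$.

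Evaluate the truncated series by the three-term recurrence in the matrix $2TT^\top/s_*-I$, whose norm is at most $1$. This takes $O(k')$ products with $M$ and $M^\top$, and it amplifies their errors by at most $e^{O(k')}$. So we may call Lemma~\ref{lem:solver} with $\log(1/\delta)=O(k')$. The total number of products is $e^{\gamma(K)}$ times a polynomial in $L+\log(dV/\varepsilon)$.

\paragraph{Part (c)}
Compute $Ma$ for each of the at most $n$ atoms $a$ of $\rho_0$. This gives the table $\langle b,Ma\rangle$ over all pairs of atoms, with entrywise error at most a chosen $\delta'$. The remaining terms of $c$ depend on one argument only and do not affect the minimiser. Solve the finite problem \eqref{eq:static} with the computed table, which needs no further queries, and call the solution $\tilde\nu$. Then $F(\tilde\nu)\le F(\rho_{01})+2\delta'$.

For finitely supported marginals, $\rho_{01}$ has the form required in \eqref{eq:pyth}, by Sinkhorn's theorem. Hence $\KL(\tilde\nu\,|\,\rho_{01})\le2\delta'$. By Pinsker's inequality, the total variation error is at most $\sqrt{\delta'}$, and so the Wasserstein-2 error is at most $3V\delta'^{1/4}$. Taking $\log(1/\delta')=O(L+\log(V/\varepsilon))$ completes the proof. \qed

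\end{document}
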